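# Merging Tropically Scaled Spectra of Polynomial Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tropical scaling of Gaubert and Sharify computes the eigenvalues of a matrix polynomial of degree $d$ by running the QZ algorithm on several scaled pencils and merging the results. We ask whether the merged list is the spectrum of one nearby polynomial, when each run is only known to have normwise backward error $\varepsilon$. Let $\delta$ be the ratio of the extreme tropical roots. For any prescribed tropical roots with $\delta\ge(26d)^6$, we construct a polynomial and a list of numbers which is a legitimate output for every block linearization under every diagonal scaling. Yet the backward error of this list is at least $\min(1,\varepsilon\sqrt\delta)$, up to a factor polynomial in $d$. When $\varepsilon\sqrt\delta$ is small, one explicit pencil attains this order. So, in the worst case, merging the eigenvalues of any number of runs does no better than a single run, up to such factors. For quadratics with $\operatorname{cond}A_1\le\kappa$, $\delta\ge40\kappa^2$ and small $\varepsilon$, the worst error of the Gaubert–Sharify algorithm has exact order $\varepsilon\kappa^2$. Moving its two scaling parameters lowers this to $\varepsilon\kappa$, which is optimal for merging up to a factor $O(\log 2\kappa)$.

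## 1 Introduction

The eigenvalues of a matrix polynomial
$$P(\lambda)=A_0+A_1\lambda+\dots+A_d\lambda^d,\qquad A_j\in\mathbb C^{n\times n},$$
are usually obtained by applying the QZ algorithm to a linearization $L(\lambda)=\lambda X+Y$. The outcome depends on the choice of $L$ and on its scaling $DL(\alpha\lambda)D'$, where $D,D'$ are diagonal.

Fan, Lin, and Van Dooren [2] proposed one value of $\alpha$ for quadratics. Gaubert and Sharify [3] proposed one value for each tropical root of $\max_j\|A_j\|x^j$. Each run then yields what they call a snapshot of the spectrum, and their algorithm keeps one part of each snapshot.

This strategy has been refined for individual eigenpairs. Zeng and Su [10] treated heavily damped quadratics with two pencils. Pérez [7] showed that, in any degree, at most $2(d-1)$ scaled companion pencils give bounds independent of the norms $\|A_j\|$, under a condition on the computed eigenvectors. He lists the assembly of a complete spectrum from these runs as a remaining difficulty.

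We study this assembly by means of the *global* backward error, which requires the whole list to be the spectrum of one perturbed polynomial. For a single pencil, such analyses go back to Van Dooren and Dewilde [9], see also [1]. Tisseur and Van Barel [8] obtained a small global error relative to the Newton polygon, for scalar polynomials, by assuming that the errors of QZ are graded. We assume only the normwise guarantee that QZ is known to satisfy.

The following example shows what can go wrong:
$$P(\lambda)=\operatorname{diag}(\lambda^2+10^{18}\lambda+1,\ \lambda^2-1).$$
Replace the eigenvalues $\pm1$ by $\pm2$, and keep the other two. Every eigenpair still has backward error below $2\cdot10^{-18}$. Now take any $\alpha>0$, and normalize $P(\alpha\mu)$ so that its largest coefficient has norm one. The wrong list arises from a perturbation of size at most $3\cdot10^{-18}$: change $\lambda^2-1$ into $\lambda^2-4$ if $\alpha\ge1$, and into $\lambda^2/4-1$ otherwise. Hence all these scalings may agree on it. However, the product of the eigenvalues is wrong by a factor $4$, and the global backward error is at least $1/3$ (Lemma 1).

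This example can be repaired by scaling its rows. Our main result, Theorem 2, gives examples that no diagonal scaling and no block linearization can repair, even when these are chosen with full knowledge of $P$. They exist for all prescribed tropical roots whose extreme ratio $\delta$ is large enough in terms of $d$, and their size is $O(d\log(d\delta))$. They force a loss of order $\sqrt\delta$ on two classes of merging rules: those that accept a list on which all runs agree, and those that see only the snapshots and the norms. Theorem 1 attains this order with one pencil. We know of no earlier lower bound that covers an arbitrary family of pencils.

Sections 2 and 3 contain the definitions and two elementary lemmas. Section 4 gives the upper bound, and Section 5 the lower bound. In Section 6 we turn to quadratics whose eigenvalues split into two groups. There we find the exact order of the error of the algorithm of [3], and we improve it.

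## 2 Tropical roots and global backward error

All matrix norms are spectral norms. We assume that $d\ge2$, that $A_0,A_d\neq0$, and that $P$ is regular, i.e., $\det P\not\equiv0$. For a regular polynomial or pencil, $\operatorname{spec}$ denotes the unordered list of the zeros of the determinant, with multiplicities. Infinite eigenvalues are thus left implicit.

Let $\gamma_j:=\|A_j\|$. The *tropical roots* $0<\alpha_1\le\dots\le\alpha_d$ are defined by the factorization
$$\max_j\gamma_jx^j=\gamma_0\prod_{i=1}^d\max(1,x/\alpha_i),\qquad x>0,$$
see [3]. We set
$$\delta:=\alpha_d/\alpha_1,\qquad \hat\gamma_j:=\gamma_0/(\alpha_1\cdots\alpha_j).$$
The numbers $\hat\gamma_j$ describe the Newton polygon. We have $\gamma_j\le\hat\gamma_j$, with equality at its vertices, and in particular for $j=0,d$.

**Definition 1.** The *global backward error* of a list $\Lambda$ is
$$\eta_P(\Lambda):=\inf\{\eta:\ \operatorname{spec}(P+\Delta P)=\Lambda,\ \ \|\Delta A_j\|\le\eta\hat\gamma_j,\ 0\le j\le d\}.$$

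This is the matrix analogue of the min-max error of [8]. In our examples, and throughout Section 6, $\hat\gamma_j=\gamma_j$ for all $j$.

Our lower bounds rely on one invariant. If $\Lambda$ consists of $nd$ nonzero numbers, put $g(\Lambda):=\frac1n\sum_{\lambda\in\Lambda}\log|\lambda|$. Otherwise put $g(\Lambda):=\infty$.

**Lemma 1.** *If $\operatorname{cond}A_0\le k$ and $\operatorname{cond}A_d\le k$, then*
$$\eta_P(\Lambda)\ge k^{-1}\tanh\big(\tfrac12|g(\Lambda)-g(\operatorname{spec}P)|\big).$$

*Proof.* Take $\Delta P$ and $\eta$ as in Definition 1. We may assume $k\eta<1$. For $j=0,d$, the ratio $|\det(A_j+\Delta A_j)/\det A_j|$ lies between $(1-k\eta)^n$ and $(1+k\eta)^n$. The product of the eigenvalues of $P$ is $\pm\det A_0/\det A_d$, and likewise for $P+\Delta P$. Hence
$$|g(\Lambda)-g(\operatorname{spec}P)|\le\log\frac{1+k\eta}{1-k\eta}=2\operatorname{artanh}(k\eta).\qquad\square$$

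## 3 Block pencils and snapshots

**Definition 2.** An *$\varepsilon$-snapshot* of $\lambda X+Y$ is the spectrum of a regular pencil $\lambda(X+\Delta X)+Y+\Delta Y$, with complex $\Delta X,\Delta Y$ such that $\|\Delta X\|\le\varepsilon\|X\|$ and $\|\Delta Y\|\le\varepsilon\|Y\|$.

This is the usual guarantee for QZ. A substitution $\lambda=\alpha\mu$ in a pencil merely rescales its snapshots, so we always express them in the variable $\lambda$.

**Definition 3.** For $n\times n$ polynomials $Q=\sum_{j=0}^dQ_j\lambda^j$, consider a formula
$$L_Q(\lambda)=D\Big(M(\lambda)\otimes I_n+\sum_{j=0}^dM_j(\lambda)\otimes Q_j\Big)D',\tag{1}$$
where $M,M_0,\dots,M_d$ are square pencils of any common size, and $D,D'$ are invertible diagonal matrices. Suppose that $\det L_Q=c(Q)\det Q$ for all $Q$, with $c(Q)$ independent of $\lambda$. If $c(P)\ne0$, we call $L_P$ a *block pencil for $P$*.

The data $M,M_j,D,D'$ may be selected after inspecting $P$. The definition covers the companion and Fiedler forms, the linearizations in the space $\mathbb{DL}(P)$ of [5], and the pencils of [3, 7, 8], with arbitrary diagonal scalings.

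**Lemma 2.** *Let $\lambda X+Y$ be regular, with spectrum $(\lambda_i)$, and let $(\mu_i)$ be a list of the same length. A regular pencil with spectrum $(\mu_i)$ can be obtained by changing $Y$ by at most $\|X\|\max_i|\mu_i-\lambda_i|$. If all the $\lambda_i,\mu_i$ are nonzero, one can instead change $X$ by at most $\|Y\|\max_i|\mu_i^{-1}-\lambda_i^{-1}|$.*

*Proof.* In a generalized Schur form, $\lambda_i$ comes from a diagonal entry $\lambda x_i+y_i$ with $x_i\ne0$ and $y_i=-\lambda_ix_i$. Replace every such $y_i$ by $-\mu_ix_i$, or every such $x_i$ by $-y_i/\mu_i$. The perturbation is diagonal, and $|x_i|\le\|X\|$, $|y_i|\le\|Y\|$. $\square$

## 4 Construction of a single scaling

Given $0<\tau_1\le\dots\le\tau_d$, put $z_i:=\lambda/\tau_i$ and $\pi_k:=z_1\cdots z_k$, with $\pi_0=1$. To $Q=\sum_{k=0}^dB_k\pi_k$ we associate the pencil
$$L=\begin{pmatrix}z_1I&-I&&\\&\ddots&\ddots&\\&&z_{d-1}I&-I\\B_0&\cdots&B_{d-2}&B_{d-1}+z_dB_d\end{pmatrix},\tag{2}$$
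which satisfies $\det L=\pm\det Q$. Let $Z:=\operatorname{diag}(z_1I,\dots,z_dI)$.

The next lemma is a matrix version of [8, Theorem 2], with explicit constants. The idea of perturbing a polynomial basis of the kernel of the upper rows comes from [1].

**Lemma 3.** *Assume that $\|B_k\|\le1$ for all $k$. Let $E,F$ be constant matrices with $\|E\|+\|F\|\le\sigma\le1/(4d^2)$, such that $\tilde L:=L+EZ+F$ is regular. Then $\operatorname{spec}\tilde L=\operatorname{spec}\sum_k\tilde B_k\pi_k$ for some matrices $\tilde B_k$ with*
$$\sum_k\|\tilde B_k-B_k\|\le\tfrac43d^3\sigma.$$

*Proof.* For an $n\times n$ polynomial $U=\sum_{k\le d}U_k\pi_k$, put $|U|:=\sum_k\|U_k\|$. Since the $\tau_i$ are sorted, a product of $k$ factors $z_i$ with distinct indices equals $c\pi_k$ with $0<c\le1$.

Consider block columns $x=(x_1,\dots,x_d)$ of polynomials of degree less than $d$, with the norm $\|x\|_*:=\max_i\max(|x_i|,|z_ix_i|)$. The column $v:=(\pi_0I,\dots,\pi_{d-1}I)$ has norm one, and $Lv=(0,\dots,0,Q)$.

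Let $L'$ consist of the first $d-1$ block rows of $L$. For $1\le j<d$ and $0\le k\le d$, define a scalar column $h$ by
$$h_i=-\pi_kz_{j+1}\cdots z_{i-1}\ \ (i>j)\quad\text{if }k\le j,\qquad\quad h_i=\frac{\pi_k}{z_i\cdots z_j}\ \ (i\le j)\quad\text{if }k>j,$$
its other entries being zero. Then $z_ih_i-h_{i+1}$ equals $\pi_k$ for $i=j$, and vanishes for the other $i<d$. Each nonzero $h_i$ or $z_ih_i$ is, up to sign, a product of factors with distinct indices. By linearity, $L'$ has a right inverse $H$, defined on columns $r$ of degree at most $d$, with $\|Hr\|_*\le\sum_j|r_j|$.

Let $\Delta:=EZ+F$, and let $\Delta'$ consist of its first $d-1$ block rows. We have $|(\Delta x)_j|\le d\sigma\|x\|_*$, so $H\Delta'$ has norm at most $d(d-1)\sigma\le1/4$. The equation $x=v-H\Delta'x$ therefore has a solution, with
$$\|x\|_*\le\tfrac43,\qquad\|x-v\|_*\le\tfrac43d(d-1)\sigma\le\tfrac13 .$$
It satisfies $\tilde Lx=(0,\dots,0,\tilde Q)$, where
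$$|\tilde Q-Q|\le(d+1)\|x-v\|_*+d\sigma\|x\|_*\le\tfrac43d^3\sigma .$$

It remains to compare the spectra. Write $x=Vv$ with $V$ constant. In each block row of $V-I$, the norms of the blocks sum to at most $1/3$, so $V$ is invertible. Let $\hat L$ be the pencil (2) associated to $\tilde Q$. Then $(\tilde LV-\hat L)v=0$.

Any pencil $T$ with $Tv=0$ is a constant matrix times $L'$. Indeed, subtracting such a multiple makes the first $d-1$ block columns of $T$ constant, and then $T=0$ because $\pi_0,\dots,\pi_d$ are independent. Hence $\tilde LV=C\hat L$ with $C$ constant. As $\tilde L$ is regular, $\det\tilde L$ is a nonzero multiple of $\det\tilde Q$. $\square$

**Theorem 1 (One pencil).** *Form the pencil (2) with $\tau_i=\alpha_i$ and $B_k=A_k/\hat\gamma_k$. Let $\alpha_*:=\sqrt{\alpha_1\alpha_d}$ and $D':=\operatorname{diag}(\min(1,\alpha_i/\alpha_*)I)$. If $\varepsilon\sqrt\delta\le1/(8d^{5/2})$, every $\varepsilon$-snapshot $\Lambda$ of the block pencil $LD'$ satisfies*
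$$\eta_P(\Lambda)\le3d^{7/2}\,\varepsilon\sqrt\delta .$$

*Proof.* Here $Q=P/\gamma_0$. Writing $LD'=\lambda X+Y$, we have $\|X\|\le1/\alpha_*$ and $\|Y\|\le\sqrt{d+1}$. The perturbed pencil, multiplied on the right by $D'^{-1}$, is $L+EZ+F$ with
$$E=\Delta X\operatorname{diag}(\max(\alpha_i,\alpha_*)I),\qquad F=\Delta Y\,D'^{-1}.$$
Thus $\|E\|\le\varepsilon\sqrt\delta$ and $\|F\|\le\varepsilon\sqrt{(d+1)\delta}$. Apply Lemma 3 with $\sigma=2\varepsilon\sqrt{d\delta}$. $\square$

*Remark 1.* For $d=2$, this pencil is a companion form with the eigenvalue scaling $\alpha_*=\sqrt{\gamma_0/\gamma_2}$ of [2].

## 5 A snapshot common to all scalings

We now show that further pencils cannot remove the factor $\sqrt\delta$.

**Theorem 2 (Common snapshot).** *Let $d\ge2$, $0<\varepsilon\le1$, and $0<\alpha_1\le\dots\le\alpha_d$. Assume that $\delta\ge(26d)^6$, or only that $\delta\ge25$ if $d=2$. Put*
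$$n:=1+\big\lceil16d\log(64d^3\sqrt\delta)\big\rceil,\qquad \eta_0:=\frac1{1200}\min\Big(\frac1d,\ \varepsilon\sqrt{\frac\delta d}\Big).$$
*There are $n\times n$ polynomials $P$ and $R$, with the same coefficient norms and with tropical roots $\alpha_1,\dots,\alpha_d$, such that:*

1. *the list $\Lambda:=\operatorname{spec}R$ is an $\varepsilon$-snapshot of every block pencil for $P$;*
2. *every list $\Lambda'$ satisfies $\max(\eta_P(\Lambda'),\eta_R(\Lambda'))\ge\eta_0$, and in particular $\eta_P(\Lambda)\ge\eta_0$.*

*The polynomial $P$ is real and independent of $\varepsilon$, and its extreme coefficients are multiples of the identity.*

The proof reaches $\Lambda$ in two ways. If $\|Y\|/\|X\|$ is large, Lemma 2 lets us move the eigenvalues as if $A_0$ had decreased. If this ratio is small, it lets us move them as if $A_d$ had increased. The two results differ by a rescaling of the intermediate coefficients. We choose these coefficients so that a tiny change of one entry has the same effect on the spectrum as this rescaling.

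We begin with a scalar estimate. If $d=2$, let $w(\lambda):=a\lambda$ with $a=b\ge3$. If $d\ge3$, let $w(\lambda):=a\lambda+b\lambda^{d-1}$, where $a,b>0$ satisfy
$$ab\ge64d^2,\qquad13d\,b\le a^{d-1},\qquad13d\,a\le b^{d-1}.\tag{3}$$

**Lemma 4.** *Let $|\omega|=1$ and $0<x,y\le1$. Every root $z$ of $p(\lambda):=x+\omega w(\lambda)+y\lambda^d$ is simple and nonzero, and*
$$\Big|\frac{\partial z}{\partial x}\Big|\le\frac4a,\qquad\Big|\frac{\partial(1/z)}{\partial y}\Big|\le\frac4b .$$

*Proof.* Clearly $z\neq0$. At a simple root, the two derivatives are $-1/p'(z)$ and $z^{d-2}/p'(z)$. So it suffices to prove
$$|zp'(z)|\ge\tfrac14\max(a|z|,\,b|z|^{d-1}).\tag{4}$$
For $d=2$, this follows from $p'(z)^2=\omega^2a^2-4xy$.

Let $d\ge3$. Reversing $p$ exchanges $(x,a,z)$ with $(y,b,1/z)$, and preserves (3) and (4). We may therefore assume $a|z|\ge b|z|^{d-1}$. Divide the four terms of $p(z)$ by $\omega az$, and call the quotients $t_0,1,t_2,t_3$, by increasing degree. Then
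$$t_0+1+t_2+t_3=0,\qquad|t_2|\le1,\qquad|t_0t_3|=\frac{xy|t_2|}{ab}\le\frac1{(8d)^2}.$$
We must show that $\phi:=1+(d-1)t_2+dt_3$ has modulus at least $1/4$.

If $|t_0|\le1/(8d)$, then $\phi=1-d-t_2-dt_0$ has modulus at least $7/8$.

Otherwise $|t_3|\le1/(8d)$. Suppose that $|\phi|<1/4$. Then $5/8<(d-1)|t_2|<11/8$, and so
$$|t_0|\ge1-\frac3{2(d-1)}=\Big(1+\frac3{2d-5}\Big)^{-1}.$$
It follows that $|t_0|^{d-2}$ is at least $1/4$ if $d=3$, and at least $e^{-2}>1/8$ if $d\ge4$. Hence $|t_0|^{d-2}|t_2|>5/(64d)>1/(13d)$. But $|t_0|^{d-2}|t_2|=x^{d-2}b/a^{d-1}\le1/(13d)$ by (3), a contradiction. $\square$

The matrix ingredient is the classical Jordan block with a perturbed corner. We conjugate it so that a change in the corner is small relative to the entry that carries it. This is what makes diagonal scalings ineffective.

Fix $m\ge3$ and $\xi,\rho\in(0,1]$. Let $N$ be the $m\times m$ matrix with $Ne_1=0$ and $Ne_k=e_{k-1}$ for $k>1$. For $r>0$, put
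$$S:=I+\xi(e_m-e_2)e_1^T,\qquad G(r):=\rho^{-1/m}\,S(N+re_me_1^T)S^{-1}.$$
The eigenvalues of $G(r)$ are the numbers $(r/\rho)^{1/m}\omega$ with $\omega^m=1$. We have $S^{-1}=I-\xi(e_m-e_2)e_1^T$, so $Se_m=e_m$ and $e_1^TS^{-1}=e_1^T$. Thus only the entry $(m,1)$ of $G(r)$ depends on $r$. Since $(e_m+\xi e_1)^TN(e_1-\xi e_m+\xi e_2)=\xi^2$, this entry is
$$G(r)_{m1}=\rho^{-1/m}(\xi^2+r).\tag{5}$$
From $\|S^{\pm1}\|\le1+\sqrt2\,\xi$ we also get
$$\|G(\rho)\|\le e^{3\xi}\rho^{-1/m},\qquad\|G(\rho)^{-1}\|\le e^{3\xi}\rho^{1/m-1}.\tag{6}$$

Let $q(\lambda)=\sum_j\gamma_j\lambda^j$ have positive coefficients, with $\gamma_0=\gamma_d=1$. Its only role is to fix the norms. For $t>0$, define two polynomials of size $n=m+1$:
$$\begin{aligned}P&:=\operatorname{diag}\big((1+\lambda^d)I_m+w(\lambda)G(\rho),\ q(\lambda)\big),\\ R&:=\operatorname{diag}\big((e^{-t}+\omega w(\lambda)+\lambda^d)_{\omega^m=1},\ q(\lambda)\big).\end{aligned}\tag{7}$$
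As $\|G(\rho)\|\ge1$, both have coefficient norms $\gamma_0,\dots,\gamma_d$ provided that
$$a\|G(\rho)\|\le\gamma_1,\qquad b\|G(\rho)\|\le\gamma_{d-1}.\tag{8}$$

**Proposition 1.** *Suppose that $0<\varepsilon\le1$, $0<t\le1/2$, and*
$$15t\le\varepsilon\sqrt{ab},\qquad\rho(e^{mt}-1)\le\xi^2\varepsilon/2.\tag{9}$$
*Then $\operatorname{spec}R$ is an $\varepsilon$-snapshot of every block pencil for $P$. Moreover, $\max(\eta_P(\Lambda'),\eta_R(\Lambda'))\ge t/10$ for every list $\Lambda'$.*

*Proof.* Let $\Lambda(x,y)$ be the list of roots of $q\prod_{\omega^m=1}(x+\omega w+y\lambda^d)$. Then $\operatorname{spec}P=\Lambda(1,1)$ and $\operatorname{spec}R=\Lambda(e^{-t},1)$. Let $L_P=\lambda X+Y$ be a block pencil for $P$.

Suppose first that $\|Y\|\ge\sqrt{b/a}\,\|X\|$. By Lemma 4, the lists $\Lambda(1,1)$ and $\Lambda(e^{-t},1)$ can be matched within distance $4t/a$. By Lemma 2, we reach $\operatorname{spec}R$ by changing $Y$ by at most
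$$4t\|X\|/a\le4t\|Y\|/\sqrt{ab}\le\varepsilon\|Y\|.$$

Suppose now that $\|Y\|<\sqrt{b/a}\,\|X\|$. For $0\le s\le t$, let $P_s$ be obtained by replacing $G(\rho)$ by $G(\rho e^{ms})$ in $P$. Its determinant is $q\prod_\omega(1+e^s\omega w+\lambda^d)$, so
$$\operatorname{spec}P_s=\Lambda(e^{-s},e^{-s}).$$
By (5) and (9), passing from $P$ to $P_s$ multiplies the entry $(m,1)$ by $1+\nu$, where $0\le\nu\le\varepsilon/2$, and changes nothing else. This entry is off the diagonal, and diagonal matrices commute. Hence (1) gives
$$L_{P_s}-L_P=\nu\,(I\otimes e_me_m^T)\,L_P\,(I\otimes e_1e_1^T).$$
Writing $L_{P_s}=\lambda X_s+Y_s$, we obtain
$$\|X_s-X\|\le\tfrac\varepsilon2\|X\|,\qquad\|Y_s-Y\|\le\tfrac\varepsilon2\|Y\|.\tag{10}$$

By Lemma 4, the reciprocals of the lists $\Lambda(e^{-t},e^{-t})$ and $\Lambda(e^{-t},1)$ can be matched within distance $4t/b$. The number $c(P_s)$ is the coefficient of $\lambda^{nd}$ in $\det L_{P_s}$. It is analytic in $s$ and nonzero at $s=0$. We can therefore choose $s$ near $t$ such that $L_{P_s}$ is regular and the reciprocals of $\operatorname{spec}P_s$ and $\operatorname{spec}R$ are matched within $5t/b$. By Lemma 2, we reach $\operatorname{spec}R$ by changing $X_s$ by at most
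$$\frac{5t}b\|Y_s\|\le\frac{15t}{2\sqrt{ab}}\|X\|\le\frac\varepsilon2\|X\|.$$
Together with (10), this proves the first claim.

Finally, $g(\operatorname{spec}P)=0$ and $g(\operatorname{spec}R)=-mt/(m+1)\le-3t/4$. So $g(\Lambda')$ differs from one of these by at least $3t/8$. Lemma 1, with $k=e^t$, yields the lower bound $e^{-t}\tanh(3t/16)\ge t/10$. $\square$

*Proof of Theorem 2.* After rescaling $\lambda$, we may assume $\alpha_1\cdots\alpha_d=1$. Put $\gamma_j:=1/(\alpha_1\cdots\alpha_j)$ and $K:=\sqrt\delta$. These norms have the prescribed tropical roots, and
$$\gamma_1\gamma_{d-1}=K^2,\qquad\gamma_{d-1}\le\gamma_1^{d-1},\qquad\gamma_1\le\gamma_{d-1}^{d-1}.$$
Take $m=n-1$, $\xi=1/(4d)$ and $\rho=e^{-\xi m}$. By (6), $\|G(\rho)\|\le e^{1/d}$.

If $d=2$, take $a=b=e^{-1/2}K\ge3$. If $d\ge3$ and $\gamma_1\le\gamma_{d-1}$, take
$$a=e^{-1/d}\gamma_1,\qquad b=\gamma_{d-1}/(36d).$$
Since $\gamma_{d-1}\ge K\ge(26d)^3$, we have $b\ge1$ and
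$$13d\,b\le e^{-1}\gamma_1^{d-1}\le a^{d-1},\qquad b^{d-1}\ge b^2\ge\frac{K\gamma_1}{(36d)^2}\ge13d\,a.$$
If $\gamma_1>\gamma_{d-1}$, exchange the roles of $(a,\gamma_1)$ and $(b,\gamma_{d-1})$. In all cases (8) holds and $\sqrt{ab}\ge K/(8\sqrt d)$. For $d\ge3$, this also gives the first inequality of (3).

Now let
$$t:=\min\Big(\frac1{8d},\ \frac{\varepsilon K}{120\sqrt d}\Big).$$
The first condition of (9) holds. For the second, we use $t\le\xi/2$ and $e^{\xi m/4}\ge K/\xi^3$:
$$\rho(e^{mt}-1)\le mt\,e^{-\xi m/2}\le\frac{4t}\xi e^{-\xi m/4}\le\frac{4t\xi^2}K\le\frac{\xi^2\varepsilon}2 .$$
Proposition 1 applies, and $t/10\ge\eta_0$. $\square$

By a *merging method* we mean a deterministic procedure that forms any number of block pencils for its input, receives an $\varepsilon$-snapshot of each, and returns a list. The pencils may be chosen adaptively. We require at least one of the following properties.

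- **(U)** When all the snapshots coincide, their common value is returned. In other cases the method may use any information on $P$.
- **(B)** The number of runs and the output depend only on $n$, $\varepsilon$, the norms $\gamma_j$, and the snapshots received.

Property (U) holds for the algorithm of [3], with a fixed rule for ties in modulus. It holds for every method that partitions the plane and reads each region from one snapshot. Property (B) allows arbitrary postprocessing of the computed eigenvalues.

**Corollary 1.** *Under the assumptions of Theorem 2, every merging method has worst-case global backward error at least $\eta_0$ on the $n\times n$ polynomials with tropical roots $\alpha_1,\dots,\alpha_d$.*

*Proof.* Answer every run by $\Lambda$. This is legitimate for $P$ by Theorem 2, and for $R$ because it is exact. Under (U), the output for $P$ is $\Lambda$. Under (B), the outputs for $P$ and $R$ are equal. $\square$

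*Remark 2.* Theorem 2 concerns what the normwise guarantee permits. It does not assert that a given implementation of QZ commits these errors, nor does it exclude methods that return to $P$ to refine the eigenvalues. It shows that a proof of global stability for a merging method needs more information on the solver, such as the grading assumed in [8], or on the coefficients. We consider the second possibility next.

## 6 Quadratic polynomial matrices

Let $d=2$, and let $\kappa$ be a known upper bound on $\operatorname{cond}A_1$. When $\delta$ is large compared with $\kappa^2$, an annulus free of eigenvalues separates the spectrum into two groups. Its radii are of order $\kappa\alpha_1$ and $\alpha_2/\kappa$, see [6]. We show that, for the global backward error, these radii are better scaling parameters than the tropical roots.

### 6.1 Two companion forms

The following algorithm has a parameter $\ell\in[1,\kappa]$. For $\ell=1$ it is the algorithm of [3].

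> **Algorithm 1.** Merging two snapshots
>
> 1. For $\alpha=\alpha_2/\ell$ and for $\alpha=\ell\alpha_1$, form the first companion pencil of $(\gamma_1\alpha)^{-1}P(\alpha\mu)$.
> 2. Take an $\varepsilon$-snapshot of each pencil, expressed in the variable $\lambda=\alpha\mu$.
> 3. In the first snapshot, replace the $n$ entries of least modulus by the $n$ entries of least modulus of the second. Return the resulting list.

**Theorem 3 (Exact order of the error).** *Assume that $\operatorname{cond}A_1\le\kappa$, $\delta\ge40\kappa^2$, $1\le\ell\le\kappa$, and $\varepsilon\kappa^2/\ell\le1/1200$. Every output $\Lambda$ of Algorithm 1 satisfies*
$$\eta_P(\Lambda)\le360\,\varepsilon\kappa^2/\ell .$$
*Conversely, for all such $\delta,\kappa,\ell,\varepsilon$, some $2\times2$ polynomial satisfying these assumptions has a possible output with $\eta_P(\Lambda)\ge\varepsilon\kappa^2/(5\ell)$.*

The proof uses the classical factorization of a quadratic by means of a solvent, see [4]. We take one linear factor from each run and multiply them together.

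*Proof.* Put $B_j:=A_j/\gamma_j$, $u:=\lambda/\alpha_2$ and $v:=\alpha_1/\lambda$. Then $uv=1/\delta$ and
$$P(\lambda)/(\gamma_1\lambda)=B_1+uB_2+vB_0 .$$
The two scaled polynomials are
$$\ell^{-1}B_2\mu^2+B_1\mu+\ell\delta^{-1}B_0\quad\text{and}\quad\ell\delta^{-1}B_2\mu^2+B_1\mu+\ell^{-1}B_0 .$$
Up to block permutations, their companion pencils have the form (2) with $\tau_1=\tau_2=1$. Apply Lemma 3 with $\sigma=(1+\sqrt3)\varepsilon$, and put $\varepsilon':=30\varepsilon$. The two snapshots are then the spectra of quadratics given by triples $(B_j')$ and $(B_j'')$, where
$$\begin{aligned}\|B_2'-B_2\|&\le\varepsilon'\ell,&\|B_1'-B_1\|&\le\varepsilon',&\|B_0'-B_0\|&\le\varepsilon'\delta/\ell,\\ \|B_2''-B_2\|&\le\varepsilon'\delta/\ell,&\|B_1''-B_1\|&\le\varepsilon',&\|B_0''-B_0\|&\le\varepsilon'\ell.\end{aligned}$$

Let $\theta:=\varepsilon'\kappa^2/\ell\le1/40$, and note that $\varepsilon'\ell\le\varepsilon'\kappa\le\theta$. For each triple $(\tilde B_j)$ among $(B_j),(B'_j),(B''_j)$,
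$$\chi:=\kappa^2\|\tilde B_0\|\|\tilde B_2\|/\delta\le(1+\theta)(\kappa^2/\delta+\theta)\le1/16 .$$
On the ball $\|W-B_1\|\le1/(2\kappa)$ we have $\|W^{-1}\|\le2\kappa$. Consider the map
$$W\mapsto\tilde B_1-\delta^{-1}\tilde B_2W^{-1}\tilde B_0 .$$
It preserves this ball, because $\varepsilon'+2\chi/\kappa\le1/(2\kappa)$. Its Lipschitz constant there is at most $4\chi\le1/4$. Its fixed point $\tilde W$ gives
$$\tilde B_1+u\tilde B_2+v\tilde B_0=(\tilde W+u\tilde B_2)\,\tilde W^{-1}\,(\tilde W+v\tilde B_0).\tag{11}$$
The last factor, multiplied by $\lambda$, has $n$ eigenvalues, all with $|\lambda|\le2\kappa\alpha_1\|\tilde B_0\|$. The eigenvalues of the first factor satisfy $2\kappa\|\tilde B_2\||\lambda|\ge\alpha_2$. Since $4\chi<1$, the last factor carries exactly the $n$ eigenvalues of least modulus.

Call the three fixed points $W,W',W''$. Evaluating the first two maps at $W$, we get
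$$\|W'-W\|\le\frac43\Big(\varepsilon'+\frac{2\kappa}\delta\Big(\varepsilon'\ell+(1+\theta)\frac{\varepsilon'\delta}\ell\Big)\Big)\le\frac{5\theta}\kappa .$$
The same bound holds for $\|W''-W\|$. Define
$$\hat B_2:=WW'^{-1}B_2',\qquad\hat B_0:=WW''^{-1}B_0'',\qquad\hat B_1:=W+\delta^{-1}\hat B_2W^{-1}\hat B_0 .$$
This triple has a factorization (11) with outer factors
$$W+u\hat B_2=WW'^{-1}(W'+uB_2'),\qquad W+v\hat B_0=WW''^{-1}(W''+vB_0'').$$
So the corresponding quadratic has spectrum exactly $\Lambda$. Both $WW'^{-1}$ and $WW''^{-1}$ lie within $10\theta$ of $I$. Hence $\|\hat B_j-B_j\|\le10\theta(1+\theta)+\theta\le12\theta$ for $j=0,2$, and
$$\|\hat B_1-B_1\|\le\frac{2\kappa}\delta\big((1+12\theta)^2-1\big)\le2\theta .$$
Thus $\eta_P(\Lambda)\le12\theta=360\,\varepsilon\kappa^2/\ell$.

For the converse, put $h:=\sqrt\delta/\kappa$ and
$$P:=\operatorname{diag}(\lambda^2+\sqrt\delta\,\lambda+1,\ \lambda^2+h\lambda+1).$$
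Let the second snapshot be exact. In the first pencil, add $\varepsilon$ to the second diagonal entry of the block $\ell\delta^{-1}B_0$. This is allowed because $\|Y\|\ge1$.

The second scalar polynomial has the form $\lambda^2+h\lambda+h^2x$, and the perturbation raises $x$ from $\kappa^2/\delta$ to $\kappa^2/\delta+\varepsilon\kappa^2/\ell<1/4$. Its larger root has modulus $\frac h2(1+\sqrt{1-4x})$ and remains one of the two largest eigenvalues. The logarithm of this modulus has derivative at most $-1$ in $x$. The other three entries of $\Lambda$ are exact, so $|g(\Lambda)-g(\operatorname{spec}P)|\ge\varepsilon\kappa^2/(2\ell)$. Lemma 1 gives
$$\eta_P(\Lambda)\ge\tanh\frac{\varepsilon\kappa^2}{4\ell}\ge\frac{\varepsilon\kappa^2}{5\ell}.\qquad\square$$

### 6.2 Arbitrary block pencils

By Theorem 3, the tropical roots lead to an error of order $\varepsilon\kappa^2$, and the choice $\ell=\kappa$ leads to $\varepsilon\kappa$. More runs, or other linearizations, can gain little beyond this.

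**Theorem 4.** *Let $m\ge3$, $\kappa\ge9$, $\delta\ge\kappa^{2+2/m}$, and $0<\varepsilon\le1$. Consider the quadratics of size $m+1$ with $\alpha_2/\alpha_1=\delta$ and $\operatorname{cond}A_1\le\kappa$. On this class, every merging method, even one that knows the bound $\kappa$, has worst-case global backward error at least*
$$\frac{\min(1,\varepsilon\kappa)}{4000\,m}.$$

*Proof.* Use (7) with $d=2$ and
$$\gamma_1=\sqrt\delta,\qquad\xi=\tfrac13,\qquad\rho=\frac9\kappa,\qquad a=b=\tfrac13\sqrt\delta\,\rho^{1/m},\qquad t=\frac{\min(1,\varepsilon\kappa)}{400\,m}.$$
Then $a\ge\kappa/3\ge3$. By (6), condition (8) holds, and the middle coefficient of $P$ has condition number at most $9/\rho=\kappa$. That of $R$ has condition number $3\rho^{-1/m}\le\kappa$. Moreover $15t\le\varepsilon a$, and
$$\rho(e^{mt}-1)\le\frac{18mt}\kappa\le\frac{18\varepsilon}{400}\le\frac{\xi^2\varepsilon}2 .$$
So Proposition 1 applies, and we conclude as in Corollary 1. $\square$

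*Remark 3.* Assume $\kappa\ge9$, $\delta\ge40\kappa^2$ and $\varepsilon\kappa\le1/1200$. We may always take $m=\lceil\log\kappa\rceil$. Hence, in the worst case over all sizes, Algorithm 1 with $\ell=\kappa$ is optimal among merging methods up to a factor $O(\log\kappa)$. If also $\delta\ge\kappa^{8/3}$, we may take $m=3$, and it is optimal up to an absolute constant, already for $4\times4$ matrices.

For $\kappa<9$ its error is $O(\varepsilon)$, which no merging method can improve. To see this, take $P=\lambda^2+\sqrt\delta\,\lambda+1$ and $R(\lambda)=P(e^{i\varepsilon}\lambda)$. Multiplying $X$ by $e^{i\varepsilon}$ shows that $\operatorname{spec}R$ is an $\varepsilon$-snapshot of every block pencil for $P$. The products of the roots of $P$ and $R$ differ by the factor $e^{2i\varepsilon}$, so every list has error at least of order $\varepsilon$ for one of them.

## References

1. F. M. Dopico, P. W. Lawrence, J. Pérez, P. Van Dooren. Block Kronecker linearizations of matrix polynomials and their backward errors. *Numer. Math.* 140 (2018), 373–426.
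2. H.-Y. Fan, W.-W. Lin, P. Van Dooren. Normwise scaling of second order polynomial matrices. *SIAM J. Matrix Anal. Appl.* 26 (2004), 252–256.
3. S. Gaubert, M. Sharify. Tropical scaling of polynomial matrices. arXiv:0905.0121 (2009).
4. N. J. Higham, H.-M. Kim. Numerical analysis of a quadratic matrix equation. *IMA J. Numer. Anal.* 20 (2000), 499–519.
5. D. S. Mackey, N. Mackey, C. Mehl, V. Mehrmann. Vector spaces of linearizations for matrix polynomials. *SIAM J. Matrix Anal. Appl.* 28 (2006), 971–1004.
6. V. Noferini, M. Sharify, F. Tisseur. Tropical roots as approximations to eigenvalues of matrix polynomials. *SIAM J. Matrix Anal. Appl.* 36 (2015), 138–157.
7. J. Pérez. Scaled companion linearizations for coefficientwise backward stability. arXiv:2610.20285 (2026).
8. F. Tisseur, M. Van Barel. Min-max elementwise backward error for roots of polynomials and a corresponding backward stable root finder. arXiv:2001.05281 (2020).
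9. P. Van Dooren, P. Dewilde. The eigenstructure of an arbitrary polynomial matrix: computational aspects. *Linear Algebra Appl.* 50 (1983), 545–579.
10. L. Zeng, Y. Su. A backward stable algorithm for quadratic eigenvalue problems. *SIAM J. Matrix Anal. Appl.* 35 (2014), 499–516.
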